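\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Upper hedging prices of options on ranked assets in lattice binomial models with identical moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsuda and Takemura found the upper hedging price in the lattice binomial model for supermodular payoffs, and for submodular payoffs on two assets.
We solve several further cases for assets with the same up and down moves, by letting the risk neutral measure depend on the ranking of the assets.
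For three assets, we give the exact maximizer in every round for a cone of submodular payoffs containing all nondecreasing functions of the maximum, and for lookback options on the maximum.
For four and five assets with symmetric moves, we do so for every nondecreasing function of the maximum.
For three to five assets with symmetric moves, we obtain the limiting price of the option on the maximum in closed form at every strike.
For any number of assets and possibly asymmetric moves, we obtain in closed form the limiting price of every convex nondecreasing Lipschitz function of the second lowest price.
Such a payoff is in general neither submodular nor supermodular.
\end{abstract}

\section{Introduction}

Options whose payoff depends on the ranking of several assets have been studied since \cite{Stulz} and \cite{Johnson}.
If each asset follows a binomial model and their dependence is left unspecified, the market is incomplete.
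The seller of an option then needs the upper hedging price, that is, the least capital from which the payoff can be superreplicated.

\cite{MT} studied this price in the game-theoretic framework of \cite{SV}.
Their main result is that a single explicit risk neutral measure is optimal in every round if the payoff is supermodular, or if it is submodular and there are two assets (their Theorems 3.1 and 3.2).
In these cases the Black-Scholes-Barenblatt equation for the limiting price becomes linear and has a Gaussian solution (their Theorems 4.2 and 4.3).
This gives the upper price of the option on the minimum of $d$ assets, but that of the option on the maximum only for $d=2$.
For submodular payoffs on more assets, a fixed maximizer is known when the risk neutral up probabilities sum to at most one; see \cite{Kolokoltsov} for three assets and \cite{KLS}, who also treat path-dependent claims.
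For $d\ge3$ this condition excludes up probabilities near $1/2$.

The closest results on the maximum come from prediction with expert advice.
For the moves $\pm1$ and the payoff $\max_i s_i$, which has no strike, the Black-Scholes-Barenblatt equation is up to scaling the equation of \cite{DK}.
Following \cite{GPS}, it was solved for $d=4$ by \cite{BEZa,BEZb}.
For $d=5$, computations of \cite{Chase} and \cite{CDM} suggested moving the first and third coordinates against the others.
\cite{CDa,CDb} proved with computer assistance that this is optimal in the limiting equation, and \cite{BEK} independently solved the stationary version.
For $d\ge6$, no direction depending only on the ranking is optimal everywhere \citep{CDc}.

In this paper, we extend the closed form results of \cite{MT} for the move set $\chi=\{-a,b\}^d$, as follows.
\begin{itemize}
\item For $d=3$ and all $a,b$, we find the exact maximizer in every round for a cone of submodular payoffs, and for lookback options on the maximum (Theorem \ref{th3}).
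\item For $d=4,5$ and $a=b$, we find the exact maximizer among all risk neutral measures, in every round and for every nondecreasing function of the maximum (Theorem \ref{th5}).
\item For $d=3,4,5$ and $a=b$, we compute the whole limiting distribution of the maximum under the optimal measure, and hence the limiting price at every strike (Theorem \ref{thmax}). The values at the origin in the expert problem are the means of these distributions, up to scaling.
\item For every $d\ge2$ and all $a,b$, we find the limiting price of call options on the second lowest asset (Theorem \ref{thsecond}). For $a=b$ and nonnegative strikes, we also treat the $k$-th highest asset for every $k\ge d/2$ (Proposition \ref{prophalf}).
\end{itemize}
Our inductions interchange two consecutive moves, as in Lemma 3.4 of \cite{MT}; the new difficulty is that a move can change the ranking.
For four and five assets the optimal direction is the one known from the expert problem, and the equalities in Definition \ref{defK} are discrete forms of identities found by \cite{CDa,CDb}.

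Section 2 sets up the backward induction.
Section 3 contains the results for finitely many rounds, and Section 4 the limits.
Section 5 lists some numerical values and Section 6 concludes.

\section{Upper hedging prices in the lattice binomial model}

\subsection{Definitions and notation}

Let $a,b>0$ and $\chi=\{-a,b\}^d$.
In each of $N$ rounds, Investor chooses holdings in $\R^d$ and then Market chooses a vector of price changes in $\chi$.
Investor gains the inner product of the two vectors.
Let $S_n$ be the sum of Market's first $n$ moves.
The upper hedging price $\bar E_\chi(f)$ is the least initial capital with which Investor can end with at least $f$ on every path.
The lower hedging price is $-\bar E_\chi(-f)$.

We identify a move with the set $A\subset[d]=\{1,\dots,d\}$ of rising assets.
We write $1_A$ for its characteristic vector, $e_i=1_{\{i\}}$, and $\Delta_iU(x)=U(x+e_i)-U(x)$.
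The coordinates of $s\in\R^d$ in decreasing order are $s_{[1]}\ge\dots\ge s_{[d]}$.
The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

A vector $x$ is \textit{sorted} if $x_1\ge\dots\ge x_d$.
A \textit{ranking} of $x$ is a permutation $\pi$ with $x_{\pi(1)}\ge\dots\ge x_{\pi(d)}$.
A \textit{block} of $x$ is a maximal set of indices on which $x$ is constant.

\subsection{Backward induction and rank rules}

Put $p=a/(a+b)$.
The set $\PP$ of risk neutral measures consists of the laws of random subsets of $[d]$ that contain each index with probability $p$.
By Propositions 2.1 and 2.2 of \cite{MT}, $\bar E_\chi(f)$ is obtained by maximizing the expectation over $\PP$ round by round, backward in time.
Equivalently, it is the largest expectation of $f$ under a martingale measure, that is, a law of the path whose one-step conditional laws lie in $\PP$.

We use the numbers of up moves $x\in\Z^d$ as the state.
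A European option $F(S_N)$ corresponds to $U(x)=F((a+b)x-Na1_{[d]})$, and
\begin{equation}\label{bellman}
\bar E_\chi(F(S_N))=\B^NU(0),\qquad \B U(x)=\max_{\mu\in\PP}\sum_A\mu(A)U(x+1_A).
\end{equation}
A measure attaining this maximum is \textit{optimal for $U$ at $x$}.

Each $\mu\in\PP$ defines a \textit{rank rule}: Market takes a ranking $\pi$ of the current state, draws $A$ from $\mu$, and raises the assets in $\pi(A)$.
For a symmetric function $U$, we call the rank rule \textit{optimal for $U$} if $\mu$ is optimal for $U$ at every sorted point.
The image of $\mu$ under any ranking of any $x$ is then optimal at $x$.

\section{Submodular payoff functions on three to five assets}

\subsection{Ordered submodular functions}

\begin{Definition}
A symmetric function $U:\Z^d\to\R$ is \textit{ordered submodular} if, for all $x$ and all distinct $i,j,k$,
\begin{align}
\Delta_iU(x+e_j)&\le\Delta_iU(x),\label{S}\\
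\Delta_iU(x+e_j)&\le\Delta_iU(x+e_k)\quad\text{whenever }x_j\ge x_k.\label{M}
\end{align}
\end{Definition}

Condition \eqref{S} is submodularity.
Condition \eqref{M} says that an asset interacts more strongly with the higher of two other assets.
Ordered submodular functions form a convex cone.

\begin{Proposition}\label{propex}
The following functions are ordered submodular:
\begin{itemize}
\item $g(\max_ix_i)$, with $g$ nondecreasing;
\item $\psi(\sum_ih(x_i))$, with $\psi$ concave and $h$ convex and nondecreasing;
\item $\sum_ih(x_i)$, with $h$ arbitrary.
\end{itemize}
\end{Proposition}
\begin{proof}
For the first function, let $I$ be the top block of $x$. For some $c\ge0$,
\begin{equation}\label{cover}
U(x+1_A)=U(x)+c\,1\{A\cap I\ne\emptyset\}.
\end{equation}
Hence $\Delta_iU(x+e_j)=c\,1\{i\in I,\ j\notin I\}$, which gives \eqref{S} and \eqref{M}.
For the second, $h(x_j+1)-h(x_j)$ is nonnegative and nondecreasing in $x_j$, and the increments of $\psi$ are nonincreasing.
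For the third, both conditions are equalities.
\end{proof}

If $U$ is ordered submodular and $x$ is sorted, the set function $f(A)=U(x+1_A)$ satisfies
\begin{equation}\label{setM}
\Delta_if(A\cup\{j\})\le\Delta_if(A\cup\{j'\})\le\Delta_if(A)
\end{equation}
for distinct $i,j,j'\notin A$ with $j<j'$, and $f$ is submodular.
Here $\Delta_if(A)=f(A\cup\{i\})-f(A)$.
Both properties are preserved when we subtract an affine function of $1_A$, and when we replace $f(A)$ by $f(A^c)$.

The next lemma isolates what must be checked to carry \eqref{S} and \eqref{M} through one round.

\begin{Lemma}\label{transfer}
Let $U$ be ordered submodular and suppose that some rank rule is optimal for $U$.
Suppose also that the following holds.
\begin{itemize}
\item[$(*)$] If $x$ is sorted, $j<r$ are the first indices of two blocks, and $x_r=x_{r+1}$, then some measure is optimal for $U$ at both $x+e_j+e_r$ and $x+e_{r+1}$.
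\end{itemize}
Then $V=\B U$ is ordered submodular.
\end{Lemma}
\begin{proof}
Clearly $V$ is symmetric.
Suppose that one measure is optimal at both $y$ and $y'$, and that for all $A$
\begin{equation}\label{four}
U(y+1_A)+U(y'+1_A)\le U(z+1_A)+U(z'+1_A).
\end{equation}
Averaging with this measure gives $V(y)+V(y')\le V(z)+V(z')$.
Two points with a common ranking have a common optimal measure.

The points $x$ and $x+e_i+e_j$ have a common ranking, obtained by putting $i$ and $j$ at the head of their blocks.
This proves \eqref{S} for $V$.

For \eqref{M}, symmetry allows us to assume $x_j>x_k$.
Take $y=x+e_i+e_j$, $y'=x+e_k$, $z=x+e_j$ and $z'=x+e_i+e_k$.
Then \eqref{four} holds because $(x+1_A)_j\ge(x+1_A)_k$.
If $x_i\ne x_k$, putting $i,j,k$ at the head of their blocks gives a common ranking of $y$ and $y'$.
If $x_i=x_k$, we relabel the assets so that $(*)$ applies with $i=r$ and $k=r+1$.
\end{proof}

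In $(*)$, the point $x+e_j+e_r$ is sorted, and $x+e_{r+1}$ is ranked by the transposition of $r$ and $r+1$.

\subsection{Three assets case}

Let $d=3$. For $p\le1/2$ define $\mu_p\in\PP$ by
\[
\begin{array}{c|ccccc}
&\emptyset&\{1\}&\{2\}&\{3\}&\{2,3\}\\\hline
p\le1/3&1-3p&p&p&p&0\\
1/3<p\le1/2&0&p&1-2p&1-2p&3p-1
\end{array}
\]
For $p>1/2$ put $\mu_p(A)=\mu_{1-p}(A^c)$.

\begin{Proposition}\label{prop3}
If $U:\Z^3\to\R$ is ordered submodular, then the rank rule $\mu_p$ is optimal for $U$, and $\B U$ is ordered submodular.
\end{Proposition}
\begin{proof}
Let $x$ be sorted and $f(A)=U(x+1_A)$. We write sets as words.
By complementation we may assume $p\le1/2$.
An affine function has the same expectation under all measures in $\PP$, so we may subtract one from $f$.

If $p\le1/3$, make $f$ vanish on $\emptyset$ and on the singletons. Submodularity gives $f\le0$.
If $p>1/3$, make $f$ vanish on $1,2,3$ and $23$.
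Then \eqref{setM} gives
\[
f(13)=\Delta_3f(1)\le\Delta_3f(2)=0,\qquad f(12)=\Delta_2f(1)\le\Delta_2f(3)=0,
\]
and submodularity gives $f(\emptyset)\le0$ and $f(123)\le f(12)\le0$.
In both cases $f\le0$, with equality on the support of $\mu_p$. So $\mu_p$ is optimal.

In $(*)$ we must have $r=2$, and $\mu_p$ is invariant under the transposition of $2$ and $3$.
Thus Lemma \ref{transfer} applies.
\end{proof}

The induction also accommodates barriers.

\begin{Lemma}\label{barrier}
Let $\mathcal C$ be the set of ordered submodular $U:\Z^3\to[0,1]$ such that $\Delta_jU(x)\ge\Delta_kU(x)\ge0$ whenever $x_j\ge x_k$.
For $H\in\Z$, let $U^H(x)=1$ if $\max_ix_i>H$ and $U^H(x)=U(x)$ otherwise.
If $U\in\mathcal C$, then $\B U\in\mathcal C$ and $U^H\in\mathcal C$.
\end{Lemma}
\begin{proof}
Both operations preserve symmetry, monotonicity and the range $[0,1]$.
If $x_j>x_k$, then $U(x+e_j+1_A)\ge U(x+e_k+1_A)$ for all $A$, so $\B U(x+e_j)\ge\B U(x+e_k)$.
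With Proposition \ref{prop3} this gives $\B U\in\mathcal C$.

For $U^H$ we need only consider $\max_ix_i\le H$. Let $I=\{i:x_i=H\}$.
Inequalities involving no index of $I$ are inherited from $U$.
If $j\in I$, then $U^H(x+e_j)=1$ and $\Delta_iU^H(x+e_j)=0$.
This gives \eqref{S}, which is symmetric in $i$ and $j$, as well as \eqref{M} and $\Delta_jU^H(x)\ge\Delta_kU^H(x)$.
If $j\notin I$ and $x_j\ge x_k$, then $k\notin I$.
The only case left is \eqref{M} with $i\in I$ and $j,k\notin I$.
It reads $1-U(x+e_j)\le1-U(x+e_k)$, which holds since $U\in\mathcal C$.
\end{proof}

\begin{Theorem}\label{th3}
Let $\chi=\{-a,b\}^3$ and $N\ge1$.
The upper hedging price equals the expected payoff when Market uses the rank rule $\mu_p$ in every round, for each of the following claims:
\begin{itemize}
\item European options with ordered submodular $U$, in particular $g((S_N)_{[1]})$ with $g$ nondecreasing;
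\item lookback options $g(\max_{0\le n\le N}(S_n)_{[1]})$ with $g$ nondecreasing.
\end{itemize}
\end{Theorem}
\begin{proof}
The first statement follows by iterating Proposition \ref{prop3}.
For the second, take first $g(z)=1\{z>K\}$ and put $H_n=\lfloor(K+na)/(a+b)\rfloor$.
If the level $K$ has not been exceeded before time $n$, the price at time $n$ is given by $U_N=1\{\max_ix_i>H_N\}$ and $U_n=(\B U_{n+1})^{H_n}$.
These functions lie in $\mathcal C$ by Lemma \ref{barrier}, so $\mu_p$ is optimal in every round.
On the finite set of paths, a general lookback payoff is a constant plus a nonnegative combination of such indicators, and the same martingale measure maximizes all of them.
\end{proof}

The second example in Proposition \ref{propex} includes $-(\sum_ic\rho^{x_i}-K)_+$ for $c>0$ and $\rho>1$.
So the same rule gives the \textit{lower} price of an equally weighted basket call on three assets with identical multiplicative binomial models.

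\subsection{Four and five assets case}

Let $d\in\{4,5\}$ and $a=b$, so that $p=1/2$. Put
\[
T_AU(x)=\tfrac12\{U(x+1_A)+U(x+1_{A^c})\},\qquad\delta(x)=x_1-x_2-x_3+x_4.
\]
The operators $T_A$ commute with one another, and $T_AU\le\B U$.

\begin{Definition}\label{defK}
Let $\K_d$ be the cone of ordered submodular $U:\Z^d\to\R$ such that, for every sorted $x$,
\begin{equation}\label{O}
T_AU(x)\le T_{13}U(x)\qquad(A\subset[d]),
\end{equation}
with equality for $A=\{1,4\}$ if $\delta(x)\ge0$ and for $A=\{2,3\}$ if $\delta(x)\le0$.
\end{Definition}

Condition \eqref{O} compares only measures carried by two complementary sets, and $\PP$ has many other extreme points.
The next result deals with them by constructing a superreplicating portfolio for one round.

\begin{Proposition}\label{prop5}
If $U\in\K_d$, then $\B U(x)=T_{13}U(x)$ for every sorted $x$.
\end{Proposition}
\begin{proof}
Let $f(A)=U(x+1_A)$.
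If $d=4$, extend $f$ to subsets of $[5]$ by ignoring the index $5$.
This preserves submodularity, \eqref{setM} and \eqref{O} with its equality.
So we may work on $[5]$.
Put
\[
(k,l,r,s,t)=\begin{cases}(3,4,1,2,5)&\text{if }\delta(x)\ge0,\\(1,2,3,4,5)&\text{if }\delta(x)<0.\end{cases}
\]
In both cases $k<l<t$, $r<s<t$, $rk=\{1,3\}$, and $f(rk)+f(stl)=f(rl)+f(stk)$.
These four sets form a parallelogram.
After subtracting an affine function we therefore have
\begin{equation}\label{norm}
f(rk)=f(rl)=f(stk)=f(stl)=0,\qquad f(A)+f(A^c)\le0\quad\text{for all }A.
\end{equation}
It suffices to find $y_0,\dots,y_3$ such that $f(A)\le\theta(1_A)$ for all $A$, where
\[
\theta(v)=(y_1-y_0)(v_r+v_s-1)+(y_2-y_1)(1-v_k-v_l)+(y_3-y_2)(v_r+v_t-1).
\]
Indeed, $\theta$ has expectation zero under every measure in $\PP$.

Attach sets to the arcs of the complete directed graph on $\{0,1,2,3\}$ as follows:
\[
\begin{array}{c|cccccc}
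\text{arc}&01&12&23&02&13&03\\\hline
\text{sets}&rsk,\ rsl&r,\ st&rtk,\ rtl&rs&rt&rst
\end{array}
\]
Attach the complementary sets to the reversed arcs.
Then $\theta=y_j-y_i$ on the sets attached to the arc $ij$, and $\theta=0$ on the four sets in \eqref{norm}.
Let $w_{ij}$ be the largest value of $f$ on the sets attached to $ij$.
Replacing $f(A)$ by $f(A^c)$ preserves all our hypotheses and exchanges $w_{ij}$ and $w_{ji}$.
We claim that no directed cycle has positive weight.

Since $k<l$, \eqref{setM} and \eqref{norm} give $w_{01}=f(rsl)$ and $w_{23}=f(rtl)$.
By complementation, $w_{10}=f(tk)$ and $w_{32}=f(sk)$.
Submodularity gives $f(r)+f(rkl)\le0$ and $f(st)+f(stkl)\le0$.
Together with \eqref{norm}, these facts show that $w_{ij}+w_{ji}\le0$ for all $i\ne j$.

Next we show that
\begin{equation}\label{short}
\begin{aligned}
w_{01}+w_{12}&\le w_{02},&\qquad w_{12}+w_{23}&\le w_{13},\\
w_{01}+w_{13}&\le w_{03},&w_{30}+w_{02}&\le w_{32}.
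\end{aligned}
\end{equation}
Both $\Delta_lf(rs)$ and $\Delta_lf(rt)$ are at most $\min\{\Delta_lf(r),\Delta_lf(st)\}=-w_{12}$, which gives the first two inequalities.
The third is $\Delta_sf(rl)\le\Delta_sf(rt)$.
The fourth reads $f(kl)+f(rs)\le f(sk)$.
If $\delta(x)\ge0$, then $s<l$, and \eqref{norm} and \eqref{setM} give
\[
f(kl)+f(rs)\le-\Delta_tf(kl)\le-\Delta_tf(sk)=f(sk).
\]
If $\delta(x)<0$, then $k<r$, and similarly
\[
f(kl)+f(rs)\le-\Delta_tf(rs)\le-\Delta_tf(sk)=f(sk).
\]
By complementation, \eqref{short} also holds with all arcs reversed.
Every cycle of length three or four contains one of the paths $012$, $123$, $013$, $302$ or its reverse.
It can therefore be shortened without loss of weight, and the claim follows.

Let $y_j$ be the largest weight of a walk ending at $j$. It is finite by the claim, and $w_{ij}\le y_j-y_i$.
Thus the submodular function $\tilde f(A)=f(A)-\theta(1_A)$ is nonpositive on all sets of size two or three, on $r$, and on $stkl$.
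Every other set is contained in $stk$ or $stl$, or contains $rk$ or $rl$.
On $stk$ and $stl$ the function $\tilde f$ vanishes, and deleting one element does not increase it.
By submodularity, further deletions do not increase it either.
The same argument applies to additions to $rk$ and $rl$.
Hence $\tilde f\le0$ everywhere.
\end{proof}

\begin{Lemma}\label{preserve}
If $U\in\K_d$, then $V=\B U\in\K_d$.
\end{Lemma}
\begin{proof}
Call $A$ optimal at $y$ if $T_AU(y)=V(y)$.
Let $\pi$ be a ranking of $y$.
By Proposition \ref{prop5}, $\pi(\{1,3\})$ is optimal at $y$.
So is $\pi(\{1,4\})$ if the sorted version of $y$ has $\delta\ge0$, and so is $\pi(\{2,3\})$ if it has $\delta\le0$.

\smallskip\noindent\textit{Step 1: $V$ is ordered submodular.}
We check $(*)$ for $y=x+e_j+e_r$ and $y'=x+e_{r+1}$. The sorted version of $y'$ is $x+e_r$.
\begin{itemize}
\item Let $r=2$. Then $j=1$, and the sorted points have $\delta$ equal to $\delta(x)$ and $\delta(x)-1$. Hence $\{1,4\}$ is optimal at both if $\delta(x)\ge1$, and $\{2,3\}$ is optimal at both otherwise.
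\item Let $r=3$. Then $\delta(x+e_3)=x_1-x_2-1$, so $\{1,3\}$ is optimal at both points if $x_1>x_2$. If $x_1=x_2$, then $j=1$ and $\delta(y)=0$, so $\{1,4\}$ is optimal at both.
\item Let $r=4$. Then $\{1,3\}$ is optimal at both.
\end{itemize}

For the remaining steps, let $x$ be sorted.
If $C$ is optimal at both $x+1_A$ and $x+1_{A^c}$, then
\begin{equation}\label{commute}
T_AV(x)=T_AT_CU(x)=T_CT_AU(x)\le T_CV(x).
\end{equation}

\smallskip\noindent\textit{Step 2: the inequality \eqref{O}.}
Suppose that $A$ splits no block meeting $\{1,2,3\}$.
Then $x+1_A$ and $x+1_{A^c}$ have rankings beginning with $1,2,3$, and \eqref{commute} applies with $C=\{1,3\}$.

Otherwise $A$ splits a block with first index $r\le3$.
After a permutation of this block, $A$ contains exactly one of $r$ and $r+1$.
Let $J=[d]\setminus\{r,r+1\}$, and put $f(D)=V(x+e_r+1_D)$ for $D\subset J$.
By symmetry,
\[
2T_AV(x)=f(A\cap J)+f(J\setminus A).
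\]
Since $|J|\le3$, Step 1 shows that the right side is largest when $A\cap J=\{\min J\}$: submodularity handles the trivial partition of $J$, and \eqref{setM} handles the others.
For each $r\le3$, the set $\{1,3\}$ contains exactly one of $r,r+1$ and meets $J$ in $\{\min J\}$.
Hence $T_AV(x)\le T_{13}V(x)$.

\smallskip\noindent\textit{Step 3: the equalities.}
Let $C=\{1,4\}$ and $\delta(x)\ge0$, or $C=\{2,3\}$ and $\delta(x)\le0$.
Equality follows from symmetry if $x_3=x_4$ in the first case, or if $x_1=x_2$ in the second.
Otherwise the sign of $\delta(x)$ forces both $x_1>x_2$ and $x_3>x_4$.
Let $A$ be $\{1,3\}$ or its complement.
Then $x+1_A$ has a ranking with $1$ first, then $2$ and $3$ in some order, and then $4$.
Its sorted version has the same value of $\delta$ as $x$, so $C$ is optimal there.
Now \eqref{commute} gives $T_{13}V(x)\le T_CV(x)$, and Step 2 gives the reverse inequality.
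\end{proof}

\begin{Theorem}\label{th5}
Let $d\in\{4,5\}$, $\chi=\{-a,a\}^d$, $N\ge1$, and
\[
F(s)=g(s_{[1]})+\sum_ih(s_i)+\psi\Bigl(\sum_is_i\Bigr),
\]
where $g$ is nondecreasing, $h$ is arbitrary and $\psi$ is concave.
At every state in $\Z^d$ and in every round of \eqref{bellman}, a maximizer is the following measure: the first and third ranked assets move in one direction, chosen by a fair coin, and all other assets move in the opposite direction.
The same holds for every payoff with $U\in\K_d$.
\end{Theorem}
\begin{proof}
By Proposition \ref{prop5} and Lemma \ref{preserve}, it suffices to show that each of the three terms gives a function in $\K_d$.
They are ordered submodular by Proposition \ref{propex}.
For the first term we use \eqref{cover}.
If $|I|=1$, then $T_AU(x)$ does not depend on $A$.
If $|I|\ge2$, it is maximal whenever $A$ separates $1$ from $2$, as $\{1,3\}$, $\{1,4\}$ and $\{2,3\}$ do.
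For the second term, $T_AU(x)$ does not depend on $A$.
For the third, it is maximal whenever $|A|=2$.
\end{proof}

Since the initial state is arbitrary, the results for $3\le d\le5$ also cover the digital option $1\{(S_N)_i>K_i\text{ for some }i\}$ on $\prod_i\{-a_i,a_i\}$, with unequal $a_i$ and $K_i$.
One ranks the assets by the number of up moves they still need.

\section{Limiting behavior of upper hedging prices}

We now consider payoffs $F(S_N/\sqrt N)$ as $N\to\infty$.
Let $W$ be a standard Brownian motion and $M(t)=\max_{u\le t}(-W(u))$.

\subsection{Limit of the ranked prices}

Let $\chi=\{-1,1\}^d$ and $\varepsilon\in\chi$.
Consider the rank rule that moves the sorted price vector $Y_n$ by $\varepsilon$ or $-\varepsilon$ with equal probabilities.
The next lemma uses the contraction argument of \cite{HR}.

\begin{Lemma}\label{skorokhod}
Put $L^0=L^d=0$.
There are unique continuous nondecreasing processes $L^1,\dots,L^{d-1}$ starting from zero such that
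\[
Y^i=\varepsilon_iW+L^i-L^{i-1}
\]
satisfy $Y^1\ge\dots\ge Y^d$, and $L^i$ increases only when $Y^i=Y^{i+1}$.
The process $Y$ is adapted and has Brownian scaling.
Moreover $N^{-1/2}Y_{\lfloor Nt\rfloor}$, $0\le t\le1$, converges in law to $Y$.
\end{Lemma}
\begin{proof}
For a bounded path $w$ on a bounded interval, define
\[
\Theta_w(L)^i(t)=\tfrac12\sup_{u\le t}\bigl(L^{i-1}(u)+L^{i+1}(u)-(\varepsilon_i-\varepsilon_{i+1})w(u)\bigr)_+ .
\]
By Skorokhod's one-dimensional reflection lemma, the stated conditions mean $L=\Theta_W(L)$.
In the norm $\max_i\|L^i\|_\infty/\sin(\pi i/d)$, the map $\Theta_w$ is a contraction with constant $\cos(\pi/d)$.
Its fixed point is a Lipschitz function of $w$ and is continuous if $w$ is.
It is obtained by iteration, which gives adaptedness, and uniqueness gives the scaling.

Let $W_n$ be the sum of the first $n$ signs, and put $L_n^i=\sum_{j\le i}(Y_n^j-\varepsilon_jW_n)$.
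Sorting can only increase the sum of the first $i$ coordinates, so $L^i_n$ is nondecreasing in $n$.
All gaps $Y_n^i-Y_n^{i+1}$ are even.
Hence $L^i_n$ increases only in a step that starts with gap zero, and after such a step the gap is at most two.
Also
\[
L_n^{i-1}+L_n^{i+1}-(\varepsilon_i-\varepsilon_{i+1})W_n=2L_n^i-(Y_n^i-Y_n^{i+1}).
\]
Thus $(L_n)$ solves the fixed point equation for the path $(W_n)$ with error at most one.
Its distance from the fixed point is therefore bounded by a constant depending only on $d$.
Donsker's theorem completes the proof.
\end{proof}

Under any martingale measure each asset is a simple random walk, so all moments of $Y_N/\sqrt N$ are bounded.
Therefore $E\,g(Y_N^k/\sqrt N)\to E\,g(Y^k(1))$ if $g$ is monotone with polynomial growth and $Y^k(1)$ has no atoms.

The limit is simplest when the top $k$ assets move against the others.

\begin{Lemma}\label{twogroups}
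Let $\varepsilon_i=1$ for $i\le k$ and $\varepsilon_i=-1$ for $i>k$, and put $\gamma=1-2k/d$.
Then $Y^k(1)$ equals $Z_{d,k}=W(1)+(1+\gamma)M(1)$.
Its density is
\[
\frac dk\{\phi(z)-\phi(z/\gamma)\}1\{z>0\}\quad\text{if }\gamma>0,
\]
\[
\frac dk\bigl[\phi(z)1\{z>0\}+\phi(z/\gamma)1\{z<0\}\bigr]\quad\text{if }\gamma\le0,
\]
where $\phi(z/0)=0$.
\end{Lemma}
\begin{proof}
Take $L^i=(2/d)\min\{i(d-k),k(d-i)\}M$.
Then $Y^i=W+(1+\gamma)M$ for $i\le k$ and $Y^i=-W-(1-\gamma)M$ for $i>k$.
The $k$-th gap is $2(W+M)$ and the others vanish, so the conditions of Lemma \ref{skorokhod} hold.
By the reflection principle, $(W(1)+M(1),M(1))$ has density $-2\phi'(r+m)$ on $r,m>0$.
The density of $Z_{d,k}$ is thus the integral of $-2\phi'(z+(1-\gamma)m)$ over $\{m>0:\gamma m<z\}$.
\end{proof}

\subsection{Options on the maximum}

\begin{Theorem}\label{thmax}
Let $d\in\{3,4,5\}$ and $\chi=\{-1,1\}^d$.
If $g$ is nondecreasing with polynomial growth, then
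\[
\lim_{N\to\infty}\bar E_\chi\Bigl(g\bigl((S_N)_{[1]}/\sqrt N\bigr)\Bigr)=E\,g(Z_d).
\]
Here $Z_d>0$ and, for $K>0$ and $n_j=2j+1$,
\begin{align*}
P(Z_3>K)&=3\bar\Phi(K)-\bar\Phi(3K),\\
P(Z_4>K)&=4\sum_{j\ge0}(-1)^j\bar\Phi(n_jK),\\
P(Z_5>K)&=5\sum_{j\ge0}\bigl\{n_j(1-j-j^2)\bar\Phi(n_jK)+(j-1)j(j+1)(j+2)K\phi(n_jK)\bigr\}.
\end{align*}
\end{Theorem}
\begin{proof}
By Theorems \ref{th3} and \ref{th5}, the price is $E\,g(Y_N^1/\sqrt N)$, where $\varepsilon$ is $(1,-1,-1)$, $(1,-1,1,-1)$ or $(1,-1,1,-1,-1)$.
By Lemma \ref{skorokhod}, it remains to identify the law of $Z_d=Y^1(1)$.
For $d=3$ this is Lemma \ref{twogroups} with $k=1$.
For $d=4,5$ it is done in Appendix A.
\end{proof}

Changing the signs of all moves shows that, under the same assumptions, the lower hedging price of $g((S_N)_{[d]}/\sqrt N)$ converges to $E\,g(-Z_d)$.

\subsection{The case of arbitrarily many assets}

For the lower half of the ranking and nonnegative strikes, the elementary static hedge by single-asset options is asymptotically optimal.

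\begin{Proposition}\label{prophalf}
Let $\chi=\{-1,1\}^d$ and $d/2\le k\le d$.
Let $g$ be nondecreasing with polynomial growth, and $g=0$ on $(-\infty,0]$. Then
\[
\lim_{N\to\infty}\bar E_\chi\Bigl(g\bigl((S_N)_{[k]}/\sqrt N\bigr)\Bigr)=\frac dk\int g(z)\phi(z)\,dz.
\]
\end{Proposition}
\begin{proof}
The inequality $g(s_{[k]})\le k^{-1}\sum_ig(s_i)$ and the central limit theorem give the upper bound.
The rank rule of Lemma \ref{twogroups}, for which $\gamma\le0$, attains it in the limit.
\end{proof}

For the second lowest asset, a dynamic hedge allows all strikes and asymmetric moves.
For $d\ge3$ the function $x_{[d-1]}$ is neither submodular nor supermodular: its difference $\Delta_1\Delta_2$ is $-1$ at $(0,0,1,\dots,1)$ and $1$ at $(0,0,0,1,\dots,1)$.

\begin{Theorem}\label{thsecond}
Let $d\ge2$ and $\chi=\{-a,b\}^d$, and put
\[
\alpha^2=\tfrac12(a+b)\min(a,b),\qquad\beta^2=\tfrac12|a-b|\min(a,b),\qquad\alpha,\beta\ge0.
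\]
If $g$ is convex, nondecreasing and Lipschitz, then
\[
\lim_{N\to\infty}\bar E_\chi\Bigl(g\bigl((S_N)_{[d-1]}/\sqrt N\bigr)\Bigr)=E\,g(\alpha Z_{d,d-1}+\beta Z'),
\]
where $Z_{d,d-1}$ is as in Lemma \ref{twogroups} and $Z'$ is an independent standard normal variable.
The limit is attained by the rank rule in which all assets but the lowest move together, and the lowest moves in the opposite direction with the largest possible probability, $2\min(p,1-p)$.
\end{Theorem}
\begin{proof}
By uniform approximation we may assume that $g$ is smooth and that all its derivatives are bounded.
Put $q=\min(p,1-p)$.
Let $W'$ be a Brownian motion independent of $W$, and set
\[
Q=\alpha W+\beta W',\qquad D=-2\alpha W,\qquad D^*(t)=\max_{u\le t}D(u).
\]
The asserted limit is $E\,g(Q(1)+D^*(1)/d)$.

\smallskip\noindent\textit{Step 1: the lower bound.}
Use the stated rule.
Let $Q_n$ be the sum of the moves given to the upper $d-1$ ranks, and $Q_n+D_n$ the sum of those given to the lowest rank.
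Then $(Q_n,D_n)$ is a centered random walk whose steps have the covariance of $(Q(1),D(1))$.
Put $D_n^*=\max_{m\le n}D_m$.

Subtract $Q_n$ from all prices and use $a+b$ as the unit.
By induction on $n$, the resulting configuration is, up to order, obtained from zero as follows: add one to a lowest coordinate $D_n^*/(a+b)$ times, and then reduce a lowest coordinate by $(D_n^*-D_n)/(a+b)$.
Hence $(S_n)_{[d-1]}$ differs from $Q_n+D_n^*/d$ by at most $a+b$.
By Donsker's theorem and boundedness of second moments, the expected payoff converges to the asserted limit.

\smallskip\noindent\textit{Step 2: a candidate price function.}
Let $\sigma(\ell,x)=\sum_i(\ell-x_i)_+$.
For $m\ge0$, let $\Lambda(x,m)\ge\min_ix_i$ be the solution of $\sigma(\Lambda,x)=m$. Define
\[
u(x,t)=E\,g\bigl(Q(t)+\max\{x_{[d-1]},\Lambda(x,D^*(t))\}\bigr).
\]
Then $u(x,0)=g(x_{[d-1]})$, and $u(0,1)$ is the asserted limit.
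The function $\Lambda$ is $1$-Lipschitz in $m$, and in $x$ for the maximum norm.
So $u$ is uniformly Lipschitz in $x$ and uniformly $\frac12$-H\"older in $t$. It is also symmetric in $x$.

Work in the chamber $x_1<\dots<x_d$, with $t>0$. There
\begin{equation}\label{levels}
u(x,t)=E\,g(x_2+Q(t))+\int_{x_2}^\infty G(\ell,\sigma(\ell,x),t)\,d\ell,
\end{equation}
where $G(\ell,y,t)=E[g'(\ell+Q(t));\,D^*(t)>y]$.
Let $\nu$ be the density of $D(t)$ and $\zeta(\ell)=E\,g'(\ell+\beta W'(t))$.
Since $Q=-D/2+\beta W'$, the reflection principle gives, for $y\ge0$,
\[
G(\ell,y,t)=\int_y^\infty\{\zeta(\ell-z/2)+\zeta(\ell-y+z/2)\}\nu(z)\,dz.
\]
Thus $G$ is smooth.
It and its derivatives have Gaussian decay in $y$, uniformly in $\ell$ and locally uniformly in $t$.
Splitting the integral in \eqref{levels} at $x_3,\dots,x_d$ shows that $u$ is smooth up to the boundary of the chamber.
Integration by parts gives
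\[
\omega:=-G_y=-2\int_y^\infty\zeta(\ell-y+z/2)\nu'(z)\,dz.
\]
Since $\zeta\ge0$, $\zeta'\ge0$, and $\nu'\le0$ on $[0,\infty)$, we have
\begin{equation}\label{signs}
\omega\ge0,\qquad\omega_\ell\ge0,\qquad\omega_\ell+\omega_y=2\zeta(\ell-y/2)\nu'(y)\le0,
\end{equation}
and hence $\omega_y\le0$.

Subscripts of $u$ denote partial derivatives, and the integrands below are evaluated at $(\ell,\sigma(\ell,x),t)$.
From \eqref{levels},
\begin{equation}\label{grad}
\begin{gathered}
u_1=\int_{x_2}^\infty\omega\,d\ell,\qquad u_j=\int_{x_j}^\infty\omega\,d\ell\quad(j\ge3),\\
u_2=u_1+G(x_2,0,t)-G(x_2,x_2-x_1,t)\ge u_1.
\end{gathered}
\end{equation}
Consequently
\begin{equation}\label{hess}
\begin{gathered}
u_{ij}=c_j:=-\int_{x_j}^\infty\omega_y\,d\ell\ge0\qquad(i<j,\ j\ge3),\\
\sum_{j\ge2}u_{1j}=\int_{x_2}^\infty(\omega_\ell+\omega_y)\,d\ell\le0.
\end{gathered}
\end{equation}
For the last identity, add $h$ to $x_2,\dots,x_d$ and to the variable of integration in $u_1$. This adds $h$ to both $\ell$ and $\sigma$.

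\smallskip\noindent\textit{Step 3: $u$ is a supersolution.}
Let $\Sigma(\mu)$ be the covariance matrix of a move under $\mu\in\PP$, and let $\mu^*$ be the stated rule in our chamber.
Adding $h$ to $x_2,\dots,x_d$ and $h+h'$ to $x_1$ changes the integral in \eqref{levels} to
\[
\int_{x_2}^\infty G(\ell+h,\sigma(\ell,x)-h',t)\,d\ell.
\]
By the Markov property, $G$ solves the backward equation of $(Q,-D)$ for $y>0$, and the first term of \eqref{levels} solves that of $Q$.
Therefore $u_t=\frac12\Tr(\Sigma(\mu^*)\nabla^2u)$ in the chamber.

For $\mu\in\PP$, let $\rho_{ij}$ be the probability that assets $i$ and $j$ move in different directions. Then
\[
\Tr(\Sigma(\mu)\nabla^2u)=ab\sum_{i,j}u_{ij}-(a+b)^2\sum_{i<j}\rho_{ij}u_{ij}.
\]
We have $\rho_{12}\le\rho_{1j}+\rho_{2j}$ and $\rho_{12}\le2q$. Hence \eqref{hess} gives
\[
\sum_{i<j}\rho_{ij}u_{ij}\ge\rho_{12}u_{12}+\sum_{j\ge3}(\rho_{1j}+\rho_{2j})c_j\ge\rho_{12}\sum_{j\ge2}u_{1j}\ge2q\sum_{j\ge2}u_{1j},
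\]
with equality for $\mu^*$. By symmetry, in every open chamber,
\begin{equation}\label{super}
u_t\ge\tfrac12\Tr(\Sigma(\mu)\nabla^2u)\qquad(\mu\in\PP).
\end{equation}
The function $u$ is continuous and piecewise smooth, so the singular part of its distributional Hessian lies on the walls.
On the wall $x_j=x_{j+1}$ of our chamber, this part is a positive multiple of
\[
(u_{j+1}-u_j)(e_{j+1}-e_j)(e_{j+1}-e_j)^\top
\]
times surface measure.
By \eqref{grad}, the scalar factor is zero for $j\ne2$ and nonpositive for $j=2$.
So \eqref{super} holds in the sense of distributions on $\R^d\times(0,\infty)$.

\smallskip\noindent\textit{Step 4: the upper bound.}
Let $u^\eta$ be the convolution of $u(x,t+2\eta^2)$ with a smooth probability kernel of radius $\eta$ in space and $\eta^2$ in time.
For $t\ge0$ it satisfies \eqref{super} pointwise, its derivatives are bounded, and $|u^\eta-u|\le C\eta$.
For a move $\xi$ with law $\mu\in\PP$, Taylor's formula gives
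\[
E\,u^\eta(x+\xi/\sqrt N,t)\le u^\eta(x,t+1/N)+C_\eta N^{-3/2},
\]
uniformly in $x$, $t$ and $\mu$.
By backward induction, the upper hedging price is at most $u(0,1)+2C\eta+C_\eta N^{-1/2}$.
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

For $d=2$ this is the formula of \cite{MT} for the option on the maximum.
For general $d$, convexity cannot be dropped.
Indeed, let $a=b=1$.
With independent assets, the limiting probability that the scaled second lowest price is below $-K$ is at most $\binom d2\bar\Phi(K)^2$.
For $d\ge7$ and large $K$, this is smaller than $P(Z_{d,d-1}<-K)=\frac{d-2}{d-1}\bar\Phi(\frac{dK}{d-2})$.

\section{Numerical results}

The table lists the limiting prices of the call $(s_{[1]}-K)_+$ for $\chi=\{-1,1\}^d$.
The lower price, which does not depend on $d$, and the upper price for $d=2$ follow from \cite{MT}.
The last three columns are the upper prices given by Theorem \ref{thmax}.
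\[
\begin{array}{c|c|cccc}
K&\text{lower}&d=2&d=3&d=4&d=5\\\hline
0&0.3989&0.7979&1.0638&1.2533&1.3842\\
0.5&0.1978&0.3956&0.5836&0.7537&0.8842\\
1&0.0833&0.1666&0.2498&0.3328&0.4147
\end{array}
\]
For $K=0$ and $d=5$, integrating \eqref{exptime} below gives $45\pi^{3/2}/(128\sqrt2)$.
This is twice the five-expert constant of \cite{CDb}, as it should be, since their moves lie in $\{0,1\}^5$.
For comparison, buying one call on each of the five assets costs $1.9947$ at $K=0$ and $0.4166$ at $K=1$.

\section{Conclusion}

For assets with identical moves, rank rules give closed forms in cases that the fixed maximizers of \cite{MT} do not reach.
They are exactly optimal for options on the maximum of three assets, and of four or five assets with symmetric moves.
They are asymptotically optimal for calls on the second lowest of any number of assets.

We have not treated general submodular payoffs, calls on assets with different volatilities, or the maximum of four or five assets with $a\ne b$.
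Theorem \ref{thsecond} concerns only the limit.
For the maximum of six or more assets with symmetric moves, the result of \cite{CDc} indicates that the maximizer has to depend on more than the ranking.

\appendix

\section{Distribution of the maximum of four and five assets}

We compute the law of $Y^1$ at an exponential time and then invert.
This follows the approach used for the expected maximum of four experts by \cite{BEZa,BEZb}.
Put $\kappa=0$ if $d=4$ and $\kappa=1/6$ if $d=5$.

\smallskip\noindent\textit{Reduction to two reflections.}
The equations
\[
\ell(t)=\sup_{u\le t}(m(u)-W(u))_+,\qquad m(t)=\tfrac12\sup_{u\le t}\bigl((1+\kappa)\ell(u)+W(u)\bigr)_+
\]
have a unique continuous solution, because substituting one into the other gives a contraction with constant $(1+\kappa)/2$.
The solution is adapted and starts from zero.
Put $R=W+\ell-m$ and $H=m-\kappa\ell$.
Then $0\le R\le H$, the process $\ell$ increases only when $R=0$, and $m$ increases only when $R=H$.

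Take $L=(\ell,2m,\ell)$ for $d=4$ and $L=(\ell,2m,4\ell/3,2\ell/3)$ for $d=5$.
The first three gaps $Y^i-Y^{i+1}$ are then $2R$, $2(H-R)$ and $2R$, and for $d=5$ the fourth is zero.
By the uniqueness in Lemma \ref{skorokhod}, $Y^1=R+m\ge0$.

\begin{Lemma}
Let $\tau$ be exponential with mean $2$ and independent of $W$. For $y>0$,
\begin{equation}\label{exptime}
P(Y^1(\tau)>y)=\begin{cases}1/\cosh y&(d=4),\\[1mm]\displaystyle\frac5{\sinh^5y}\int_0^y\sinh^4v\,dv&(d=5).\end{cases}
\end{equation}
\end{Lemma}
\begin{proof}
Write $c=\cosh h$ and $s=\sinh h$.
Let $J(h)=s/c$ if $d=4$, and $J(h)=6s^{-6}\int_0^h\sinh^6v\,dv$ if $d=5$.
In both cases $J$ is smooth and bounded on $\R$, and $cJ+\kappa sJ'=s$.
Fix $\lambda>1$ and define
\begin{gather*}
\varrho(h)=\lambda e^{-\lambda h}J(h),\qquad\vartheta(h)=\frac{\lambda e^{-\lambda h}}{1-\lambda^2},\\
A(h)=\int_h^\infty\sinh(y-h)\varrho(y)\,dy,\qquad B=\kappa(A'+\lambda A)+\vartheta,\\
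V(r,h,m)=\frac{e^{-\lambda(r+m)}}{1-\lambda^2}+e^{-\lambda(m-h)}\{A(h)\cosh r+B(h)\sinh r\}.
\end{gather*}
We have $A''=A+\varrho$, and $A,A',B$ are $O(e^{-\lambda h})$.
So $V$ is bounded on $0\le r\le h\le m$.
Also $V-V_{rr}=e^{-\lambda(r+m)}$, and the definition of $B$ gives $V_r-\kappa V_h=0$ at $r=0$.

At $r=h$, the expression $V_m+V_h-V_r$ equals $e^{-\lambda(m-h)}$ times
\[
(A'-B)c+(B'-A)s=(1-\kappa)(cA'-sA)+\kappa\lambda(sA'-cA)+\kappa s\varrho-(c+\lambda s)\vartheta.
\]
The right side tends to zero as $h\to\infty$.
Since $(cA'-sA)'=c\varrho$ and $(sA'-cA)'=s\varrho$, its derivative is $\lambda e^{-\lambda h}(cJ+\kappa sJ'-s)=0$.
Hence it vanishes identically.

The terms in $d\ell$ and $dm$ therefore drop out of It\^o's formula, and
\[
e^{-t/2}V(R(t),H(t),m(t))+\frac12\int_0^te^{-u/2-\lambda Y^1(u)}\,du
\]
is a bounded martingale. It follows that
\[
E\,e^{-\lambda Y^1(\tau)}=\frac1{1-\lambda^2}+A(0)=\int_0^\infty\lambda e^{-\lambda y}\{1-\cosh y+J(y)\sinh y\}\,dy.
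\]
By uniqueness of Laplace transforms, $P(Y^1(\tau)>y)=\cosh y-J(y)\sinh y$.
This is \eqref{exptime}; for $d=5$ use $(s^5c)'=5s^4+6s^6$.
\end{proof}

\noindent\textit{Inversion.}
For $d=4$, the right side of \eqref{exptime} is $2\sum_j(-1)^je^{-n_jy}$.
For $d=5$, with $z=e^{-2y}$, it is
\begin{multline*}
\frac52\,e^{-y}\,\frac{1-8z+8z^3-z^4+24yz^2}{(1-z)^5}\\
=\frac52\sum_{j\ge0}\{n_j(1-j-j^2)+(j-1)j(j+1)(j+2)y\}e^{-n_jy}.
\end{multline*}
For $n,y>0$ we have $E\,\bar\Phi(ny/\sqrt\tau)=e^{-ny}/2$.
Differentiation in $n$ gives $E[(y/\sqrt\tau)\phi(ny/\sqrt\tau)]=ye^{-ny}/2$.

Let $\Pi(K)$ be the series claimed in Theorem \ref{thmax}.
Fubini's theorem, justified by absolute convergence of the exponential series, shows that $E\,\Pi(y/\sqrt\tau)$ equals \eqref{exptime}.
By Brownian scaling, the same is true with $K\mapsto P(Y^1(1)>K)$ in place of $\Pi$.
Now
\[
E\,\Pi(y/\sqrt\tau)=\frac{y^2}2\int_0^\infty e^{-y^2v/2}\,\Pi(v^{-1/2})\,dv.
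\]
Uniqueness of Laplace transforms and right continuity give $P(Y^1(1)>K)=\Pi(K)$ for all $K>0$.
The series is continuous on $(0,\infty)$, and \eqref{exptime} tends to one as $y\downarrow0$.
Hence $Y^1(1)$ is positive and has no atoms.
This completes the proof of Theorem \ref{thmax}.

\end{document}
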